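# Increasing Stability with Few Electrodes at a Single High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the work of Kow and Wang [17] on the impedance-to-Neumann map, we ask how many electrodes are needed to observe increasing stability at a large frequency $\kappa$. We consider potentials bounded in $H^s$, $s>d/2$, in a smooth domain of $\mathbb R^d$, $d\ge3$, which is strictly star-shaped with respect to the interior region containing their supports. Resolving the wavelength on the boundary takes about $\kappa^{d-1}$ electrodes. We show that $C\kappa^{d/2}$ small, randomly placed electrodes suffice for the nonlinear problem. They give a stability estimate with remainder $\kappa^{-(s-d/2)}$, valid for all pairs of potentials at once. They also give an estimator with root mean square error $O(\kappa^{-s})$ at noise level $\kappa^{-s-1-d/2}$. At this noise level the number of electrodes is optimal up to a constant among all non-adaptive designs.

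*2020 Mathematics Subject Classification.* 35R30, 35J05, 62G05.

*Key words and phrases.* inverse problem, impedance-to-Neumann map, increasing stability, electrode model, random sampling.

## 1. Introduction

This paper concerns the recovery of a potential from finitely many boundary electrodes at one frequency. Let $D\subset\mathbb R^d$, $d\ge3$, be a bounded smooth domain with outer unit normal $\nu$. Let $D_0\Subset D$ be a nonempty open set such that

$$(x-z)\cdot\nu(x)>0\quad\text{for all }x\in\partial D,\ z\in\overline{D_0}.\tag{1.1}$$

If $D$ is convex, any $D_0\Subset D$ is allowed. Fix $s>d/2$ and $M>0$, and set

$$\mathcal Q=\{q\in H^s(\mathbb R^d;\mathbb R):\ \operatorname{supp}q\subset\overline{D_0},\ \|q\|_{H^s}\le M\}.$$

Constants denoted by $c,C,\kappa_0$ and the like are positive and depend only on $D,D_0,s,M$. For $q\in\mathcal Q$ and $\kappa\ge\kappa_0$, the problem

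$$(\Delta+\kappa^2+q)u=-F\ \text{ in }D,\qquad \partial_\nu u-\mathbf i\kappa u=g\ \text{ on }\partial D\tag{1.2}$$

has a unique solution $u\in H^1(D)$, and

$$\|\nabla u\|_{L^2(D)}+\kappa\|u\|_{L^2(D)}\le C\big(\|F\|_{L^2(D)}+\|g\|_{L^2(\partial D)}\big),\tag{1.3}$$

see [17, Theorems B.3 and B.5]. Taking $F=0$ defines the impedance-to-Neumann map $\mathcal M_q\colon g\mapsto\partial_\nu u$.

As in [1, 17], a system of $P$ *electrodes* is a family $\mathcal I$ of disjoint sets $I_1,\dots,I_P\subset\partial D$ of positive measure. With $\psi_a=|I_a|^{-1/2}\mathbb 1_{I_a}$, it records the $P\times P$ matrix

$$E_{\mathcal I}(q)_{ab}=\int_{\partial D}(\mathcal M_q-\mathcal M_0)[\psi_a]\,\psi_b\,\mathrm dS.$$

We write $|\cdot|$ for the Frobenius norm of a matrix.

### 1.1. Deterministic inverse problem

A *$\delta$-grid* is the Voronoi partition of $\partial D$ generated by a maximal $\delta$-separated subset. For small $\delta$, it has $J\asymp\delta^{1-d}$ cells, each of diameter at most $2\delta$ and of area $\asymp\delta^{d-1}$. A grid resolving the wavelength thus has $J\asymp\kappa^{d-1}$ cells. Our first result shows that almost all of them can be left unused.

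**Theorem 1.1.** *Assume (1.1). There are constants $\eta,\kappa_0,C_0,C$ with the following property. Let $\kappa\ge\kappa_0$, fix an $(\eta/\kappa)$-grid, and let $C_0\kappa^{d/2}\le P\le J$. Let $\mathcal I$ be a uniformly random set of $P$ cells. Then there is $Z=Z(\mathcal I)\ge0$ with $\mathbb EZ^2\le C$ such that*

$$\|q_1-q_2\|_{L^2}\le Z\left(\frac{\kappa^{d+1}}{P}\,|E_{\mathcal I}(q_1)-E_{\mathcal I}(q_2)|+\kappa^{-(s-d/2)}\|q_1-q_2\|_{H^s}\right)\tag{1.4}$$

*for all $q_1,q_2\in\mathcal Q$ simultaneously.*

In particular, (1.4) holds with a constant independent of $\kappa$ for 99% of the choices of $\mathcal I$. The next theorem concerns electrodes of arbitrary shape.

**Theorem 1.2.** *Assume (1.1) and let $\kappa\ge\kappa_0$.*

(a) *For every system $\mathcal I$ of $P$ electrodes there are $q_1,q_2\in\mathcal Q$ with $E_{\mathcal I}(q_1)=E_{\mathcal I}(q_2)$ and $\|q_1-q_2\|_{L^2}\ge cP^{-2s/d}$.*

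(b) *If $d=3$, there is a system $\mathcal I$ of at most $C\kappa^{3/2}$ electrodes, not required to be connected or of small diameter, such that for all $q_1,q_2\in\mathcal Q$,*

$$\|q_1-q_2\|_{L^2}\le C\kappa^{5/2}|E_{\mathcal I}(q_1)-E_{\mathcal I}(q_2)|+C\kappa^{-s}\|q_1-q_2\|_{H^s}.$$

*Remark 1.3.* By (a), an estimate with the remainder in (1.4) and a bounded constant requires $P\gtrsim\kappa^{d/2-d^2/(4s)}$. Hence no exponent smaller than $d/2$ works for all $s$. In dimension three, (a) and (b) show that the remainder $\kappa^{-s}$ costs exactly the order $\kappa^{3/2}$ of electrodes. We do not know whether (1.4) holds with remainder $\kappa^{-s}$ for random cells. Theorem 1.4 below gives this accuracy in mean square for each fixed potential.

We now compare these results with earlier work. Increasing stability for potentials was established in [13, 14, 15], its optimality was studied in [16], and impedance data were treated in [17, 19]. For potentials bounded in $H^{2s}$, Kow and Wang [17, Theorem 1.1] estimate the $H^{-s}$ norm of the difference with remainder $(\kappa+\log(1/\mathcal E))^{-(s-d/2)}$, where $\mathcal E$ is the distance between the boundary maps. Liimatainen, Salo and Trad [20] obtain Lipschitz stability at high frequency for bounded potentials with band-limited difference. All these estimates are stated in terms of infinite-dimensional boundary data.

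Lipschitz stability from finitely many measurements or electrodes is known on finite-dimensional classes [3, 4, 11]; see also [22]. For analytic $n$-parameter models determined by the full data, $2n+1$ random scalar measurements give uniqueness [2].

The closest precedents for our count come from compressive imaging [9, 12]. In particular, Hügel, Rauhut and Strohmer [12] recover about $P^2$ point targets, up to logarithms, from $P$ random antennas in a linear far-field model. Random sketches with a source–receiver product structure are studied for linearized problems in [5]. In our setting the unknown is not sparse, the problem is not linearized, and the waves are reflected by the boundary. We are not aware of an earlier increasing stability estimate for this problem with $o(\kappa^{d-1})$ small electrodes.

### 1.2. Statistical inverse problem

The electrode model of [17, (1.9)] is

$$Y=E_{\mathcal I}(q)+\varepsilon\,\Xi,\tag{1.5}$$

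where the real and imaginary parts of the entries of $\Xi$ are independent standard normal variables. In [1, 17], this model is related to a continuous one by letting $P\to\infty$. Here we treat $P$ as a cost.

A *design* consists of a frequency $\kappa\ge\kappa_0$ and a system of electrodes. It is chosen before the measurement, possibly at random, independently of $q$ and $\Xi$, and it is known to the estimator. Expectations below include the randomness of the design.

**Theorem 1.4.** *In the setting of Theorem 1.1, there is an estimator $\widehat q=\widehat q(\mathcal I,Y)$ such that, for every $\varepsilon\ge0$,*

$$\sup_{q\in\mathcal Q}\big(\mathbb E\|\widehat q-q\|_{L^2}^2\big)^{1/2}\le C\left(\kappa^{-s}+\frac{\varepsilon\kappa^{d+1}}P\right).$$

**Theorem 1.5.** *Assume (1.1). There are constants $c_0,c$ such that, if $\varepsilon>0$, $N\ge1$ and*

$$P^2\log\big(1+\varepsilon^{-2}N^{-2s-d-2}\big)\le c_0N^d,\tag{1.6}$$

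*then every design with at most $P$ electrodes and every estimator satisfy*

$$\sup_{q\in\mathcal Q}\big(\mathbb E\|\widehat q-q\|_{L^2}^2\big)^{1/2}\ge cN^{-s}.$$

Thus, at noise level $\varepsilon=\kappa^{-s-1-d/2}$, the order $\kappa^{d/2}$ of electrodes is necessary and sufficient for error $O(\kappa^{-s})$. More generally, let $r(P,\varepsilon)$ be the infimum of the worst-case root mean square error over all estimators and all designs with at most $P$ electrodes.

**Corollary 1.6.** *Assume (1.1) and let $P$ be sufficiently large. Then*

$$r(P,\varepsilon)\asymp(\varepsilon/P)^{\frac{s}{s+d+1}}\qquad\text{if }\ P^{-\frac{2s+d+2}d}\le\varepsilon\le P^{-\frac{s+2}{d-1}}.$$

*For smaller $\varepsilon>0$, one has $c\big(P^2\log(1/\varepsilon)\big)^{-s/d}\le r(P,\varepsilon)\le CP^{-2s/d}$.*

In the first range, therefore, no choice of shapes or positions improves on small random electrodes by more than a constant factor.

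### 1.3. Ideas and organization of the paper

The main difficulty is that the wave emitted by a small electrode can focus after reflection. We therefore lack the pointwise bounds normally used in random sampling. In Section 2 we construct explicit dual waves which do satisfy such bounds. In Section 3 we show that these suffice to reduce the error by a fixed factor in mean square, using one random batch of electrodes.

In Section 4 we iterate with independent batches of geometrically increasing size. Fresh batches are used in this way in the golfing scheme of Gross [10], and geometric batch sizes remove a logarithm in Krieg's multilevel method [18]. For iterative correction of the Born approximation at high energy, see Novikov [21]. Uniformity in the potentials comes from an expansion of the Born series with square-summable coefficients.

Section 5 contains the lower bounds. Theorem 1.2(b) is proved in Appendix A.

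## 2. Hilbert–Schmidt estimates and dual waves

Fix open sets $D_0\Subset D_1\Subset D_2\Subset D_3\Subset D$ such that (1.1) holds for $z\in\overline{D_3}$. Put $\mu=\kappa^{(d-1)/2}$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\widehat f(\xi)=\int fe^{-\mathbf ix\cdot\xi}\,\mathrm dx$. We write $\|f\|$ and $\|f\|_{-1/2}$ for the $L^2$ and $H^{-1/2}(\mathbb R^d)$ norms.

Let $\mathcal H$ be the complex space $L^2(D_1)$, with functions extended by zero, equipped with the Hilbert norm

$$\|f\|_*^2=\|f\|_{-1/2}^2+\kappa^{-1}\|f\|^2.$$

Until $\eta$ is fixed in Proposition 3.2, all constants are independent of $\eta\in(0,1]$.

Let $U^qg=\kappa u$, where $u$ solves (1.2) with $F=0$. Let $GF$ be the solution with $q=0$ and $g=0$. The function $\kappa^{-1}(U^{q_1}-U^{q_2})\psi_a$ solves (1.2) with potential $q_2$, source $\kappa^{-1}(q_1-q_2)U^{q_1}\psi_a$ and zero boundary data. Since $\mathcal M_qg=g+\mathbf iU^qg$ on $\partial D$, Green's formula gives, for any system of electrodes,

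$$E_{\mathcal I}(q_1)_{ab}-E_{\mathcal I}(q_2)_{ab}=\frac{\mathbf i}{\kappa}\int(q_1-q_2)\,U^{q_1}\psi_a\,U^{q_2}\psi_b\,\mathrm dz.\tag{2.1}$$

For $f\in\mathcal H$ and operators $T_1,T_2$ from a separable Hilbert space to functions on $D_1$, define the bilinear form

$$[T_1,f,T_2](g_1,g_2)=\mu^{-1}\int f\,T_1g_1\,T_2g_2\,\mathrm dz.$$

Its Hilbert–Schmidt norm is the $\ell^2$ norm of its matrix in an orthonormal basis $(e_b)$. We have

$$\|[T_1,f,T_2]\|_{\rm HS}\le\mu^{-1}\|T_1\|_{\to L^2(D_1)}\,\|f\|\,\|T_2\|_{\to L^\infty(D_1)}.\tag{2.2}$$

Indeed, summing over the first index bounds the squared norm by $\mu^{-2}\|T_1\|^2\sum_b\|fT_2e_b\|^2$, and $\sum_b|T_2e_b|^2\le\|T_2\|^2_{\to L^\infty}$ almost everywhere.

For free waves one gains half a derivative.

**Lemma 2.1.** *Let $T_1,T_2\colon L^2(\partial D)\to L^2(D_2)$ be bounded operators whose ranges consist of solutions of $(\Delta+\kappa^2)u=0$. Then*

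$$\|T_j\|_{\to L^\infty(D_1)}\le C\mu\|T_j\|,\qquad\|[T_1,f,T_2]\|_{\rm HS}\le C\|T_1\|\|T_2\|\|f\|_{-1/2}.$$

*Proof.* Choose $\chi\in C_c^\infty(D_2)$ equal to one on $D_1$. For a solution $u$, repeated use of Caccioppoli's inequality gives $\|\partial^\beta u\|_{L^2(\operatorname{supp}\chi)}\le C_\beta\kappa^{|\beta|}\|u\|_{L^2(D_2)}$. The expression $(\Delta+\kappa^2)^d(\chi u)$ is a combination, with coefficients independent of $\kappa$, of derivatives of $u$ of order at most $d$. Since $\big||\xi|^2-\kappa^2\big|\ge\kappa\big||\xi|-\kappa\big|$, it follows that

$$\|w^{-1}\widehat{\chi u}\|\le C\|u\|_{L^2(D_2)},\qquad w(\xi)=\langle|\xi|-\kappa\rangle^{-d}.$$

As $\|w\|\le C\mu$, Fourier inversion proves the first assertion. Writing the bilinear form in Fourier variables gives

$$\|[T_1,f,T_2]\|_{\rm HS}^2\le C\mu^{-2}\|T_1\|^2\|T_2\|^2\int|\widehat f|^2\,(w^2*w^2)\,\mathrm d\xi.$$

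Clearly $w^2*w^2\le C\mu^2$. Since $d\ge3$, the variable $\theta\cdot\xi/|\xi|$ has a bounded density for $\theta\in\mathbb S^{d-1}$. The substitution $\varrho=|\xi-r\theta|$ therefore yields

$$\int_{\mathbb S^{d-1}}w^2(\xi-r\theta)\,\mathrm d\theta\le\frac C{r|\xi|}\int_0^\infty\langle\varrho-\kappa\rangle^{-2d}\varrho\,\mathrm d\varrho\le\frac{C\kappa}{r|\xi|}.$$

Integrating against $\langle r-\kappa\rangle^{-2d}r^{d-1}\,\mathrm dr$ gives $(w^2*w^2)(\xi)\le C\mu^2/|\xi|$. Hence $w^2*w^2\le C\mu^2\langle\xi\rangle^{-1}$, as required. □

Next we separate the dependence on $q$ in the Born series. Let $X$ be the space with norm

$$\|u\|_X=\|u\|_{L^2(D)}+\kappa^{-1}\|\nabla u\|_{L^2(D)}+\kappa^{-d/2}\|u\|_{L^\infty(D_1)}.$$

**Lemma 2.2.** *For $\kappa\ge\kappa_0$ there is a countable family of operators $U_\alpha\colon L^2(\partial D)\to X$, independent of $q$, with $U_0=U^0$, such that*

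$$\|U_0\|_{\to X}\le C,\qquad\sum_{\alpha\ne0}\|U_\alpha\|_{\to X}^2\le C\kappa^{-2},$$

*and such that, for each $q\in\mathcal Q$,*

$$U^q=\sum_\alpha c_\alpha(q)U_\alpha,\qquad c_0(q)=1,\qquad\sum_\alpha|c_\alpha(q)|^2\le2.$$

*Proof.* The bound for $U_0$ follows from (1.3) and Lemma 2.1. The interior elliptic estimate on balls of radius $1/\kappa$ gives

$$\|GF\|_{L^\infty(D_1)}\le C\big(\kappa^{d/2}\|GF\|_{L^2(D)}+\kappa^{-2}\|F\|_{L^\infty(D)}\big).$$

Together with (1.3), this shows that for bounded $\varphi$ vanishing outside $D_1$,

$$\|G(\varphi u)\|_X\le C\kappa^{-1}\|\varphi\|_\infty\big(\|u\|_{L^2(D_1)}+\kappa^{-d/2}\|u\|_{L^\infty(D_1)}\big).\tag{2.3}$$

Thus $U^q=\sum_{j\ge0}(Gq)^jU_0$ for large $\kappa$.

Fix $\ell>0$ with $\overline D\subset(-\pi/\ell,\pi/\ell)^d$, and expand

$$q=\sum_{n\in\mathbb Z^d}b_n(q)\varphi_n,\qquad\varphi_n=C'\langle n\rangle^{-s}e^{\mathbf i\ell n\cdot x}\mathbb 1_{D_1}.$$

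We choose $C'$ so that $\sum|b_n(q)|^2\le1/2$ on $\mathcal Q$. Since $s>d/2$, we have $\sum\|\varphi_n\|_\infty^2\le C$. For a word $\alpha=(n_1,\dots,n_j)$, put

$$c_\alpha=b_{n_1}\cdots b_{n_j},\qquad U_\alpha=G\varphi_{n_1}\cdots G\varphi_{n_j}U_0,$$

and label the empty word by $0$. The words of length $j$ contribute at most $2^{-j}$ to $\sum|c_\alpha|^2$, and at most $C(C/\kappa)^{2j}$ to $\sum\|U_\alpha\|_{\to X}^2$. Summing over $j$ proves the lemma. □

We now introduce the dual waves. For $\theta\in\mathbb S^{d-1}$, let

$$g_\theta(x)=-\mathbf i(1+\theta\cdot\nu(x))e^{-\mathbf i\kappa\theta\cdot x},\qquad\text{so that}\quad U_0g_\theta(z)=e^{-\mathbf i\kappa\theta\cdot z}.\tag{2.4}$$

Define

$$v(z,x)=\mu^2\int_{\mathbb S^{d-1}}e^{\mathbf i\kappa\theta\cdot z}g_\theta(x)\,\mathrm d\theta,\qquad Vg(z)=\int_{\partial D}v(z,x)g(x)\,\mathrm dS(x).$$

Each $Vg$ solves the free Helmholtz equation. From now until the end of Section 4, $\psi_1,\dots,\psi_J$ are the normalized indicators of all cells of an $(\eta/\kappa)$-grid, and $\Pi$ is the orthogonal projection onto their span.

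**Lemma 2.3.** *We have $|v|\le C\mu$ on $D_2\times\partial D$. As operators from $L^2(\partial D)$ to $L^2(D_2)$,*

$$\|V\|\le C,\qquad\|V(1-\Pi)\|\le C\eta.$$

*Proof.* The stationary phase representation of the Fourier transform of spherical measure, and of its gradient, gives

$$v(z,x)=\mu\sum_\pm A_\pm(z,x)e^{\pm\mathbf i\kappa|z-x|}\quad\text{on }D_3\times\partial D.$$

Here $A_\pm$ and all their derivatives are bounded uniformly in $\kappa$. This proves the pointwise bound.

Consider an operator $T$ with kernel $\mu A(z,x)e^{\pm\mathbf i\kappa|z-x|}$, where $A$ is measurable in $x$ and $|\partial_z^\beta A|\le1$ for $|\beta|\le d$. We claim that $\|T\|\le C$.

By (1.1), every ray from $z\in\overline{D_3}$ meets $\partial D$ exactly once, and transversally. Hence $x\mapsto(x-z)/|x-z|$ is a diffeomorphism of $\partial D$ onto the sphere, and it is uniformly bi-Lipschitz by compactness. For $x,y\in\partial D$, the phase $\Phi(z)=|z-x|-|z-y|$ therefore satisfies

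$$|\nabla\Phi|\ge c|x-y|,\qquad|\partial^\beta\Phi|\le C_\beta|x-y|\quad\text{on }D_3.$$

Take $\chi\in C_c^\infty(D_3)$ equal to one on $D_2$. After $d$ integrations by parts, the kernel of $(\chi T)^*\chi T$ is bounded by $C\mu^2\langle\kappa|x-y|\rangle^{-d}$. The integral of this bound over $\partial D$ is at most $C$, so Schur's test proves the claim. In particular, $\|V\|\le C$.

The kernel of $V(1-\Pi)$ has the same form as $v$. Its amplitudes are the averages of

$$A_\pm(z,x)-A_\pm(z,x')e^{\pm\mathbf i\kappa(|z-x'|-|z-x|)}$$

over $x'$ in the cell containing $x$. Since $|x-x'|\le2\eta/\kappa$, these amplitudes and their $z$-derivatives are $O(\eta)$. The claim gives the last estimate. □

For $f\in\mathcal H$, denote by $L^{q_1q_2}f$, $L_{\alpha\beta}f$ and $Wf$ the $J\times J$ matrices obtained by evaluating the forms

$$[U^{q_1},f,U^{q_2}],\qquad[U_\alpha,f,U_\beta],\qquad[V,f,V]$$

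at the pairs $(\psi_a,\psi_b)$. Write $m:m'=\sum m_{ab}m'_{ab}$. We also need the Hermitian form

$$\begin{aligned}\mathfrak a(f,f')&=\mu^2\iint_{\mathbb S^{d-1}\times\mathbb S^{d-1}}\big(\widehat f\,\overline{\widehat{f'}}\big)(\kappa(\theta+\omega))\,\mathrm d\theta\,\mathrm d\omega\\&=c_d\int_{|\xi|<2\kappa}\widehat f\,\overline{\widehat{f'}}\,\Big(1-\frac{|\xi|^2}{4\kappa^2}\Big)^{\frac{d-3}2}\frac{\mathrm d\xi}{|\xi|},\end{aligned}\tag{2.5}$$

where $c_d>0$. The second equality follows from rotation invariance, the identity $|\theta+\omega|^2=2+2t$ with $t=\theta\cdot\omega$, and the density $c(1-t^2)^{(d-3)/2}$ of $t$.

**Lemma 2.4.** *For $f,f'\in\mathcal H$, the following hold.*

(i) $|L_{00}f|+|Wf|\le C\|f\|_*$, *and* $\sum_{(\alpha,\beta)\ne(0,0)}|L_{\alpha\beta}f|^2\le C\kappa^{-1}\|f\|_*^2$.

(ii) *Each row and each column of $Wf$ has $\ell^2$ norm at most $C\mu^{-1}\|f\|$.*

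(iii) $|\mathfrak a(f,f')|\le C\|f\|_*\|f'\|_*$, *and* $|L_{00}f:W\overline{f'}-\mathfrak a(f,f')|\le C\eta\|f\|_*\|f'\|_*$.

*Proof.* The first bound in (i) follows from Lemmas 2.1 and 2.3. Lemmas 2.1 and 2.2 give

$$\sum_\beta\|U_\beta\|^2_{\to L^\infty(D_1)}\le C\mu^2+C\kappa^{d-2}\le C\mu^2.$$

By (2.2), the terms with $\alpha\ne0$ contribute at most $C\kappa^{-2}\|f\|^2\le C\kappa^{-1}\|f\|_*^2$ to the sum in (i). The terms with $\beta\ne0$ are treated symmetrically.

For (ii), note that $|V\psi_a|\le C\mu|I_a|^{1/2}\le C$ on $D_1$. The $a$th row therefore has norm at most $\mu^{-1}\|V\|\|fV\psi_a\|\le C\mu^{-1}\|f\|$, and the matrix is symmetric.

For (iii), let $k_1,k_2\in L^2(\partial D\times\partial D)$ be the kernels of $[U_0,f,U_0]$ and $[V,\overline{f'},V]$. By (2.4),

$$U_0[v(z,\cdot)](z')=\mu^2\int_{\mathbb S^{d-1}}e^{\mathbf i\kappa\theta\cdot(z-z')}\,\mathrm d\theta.$$

Consequently,

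$$\iint k_1k_2=\mu^{-2}\iint f(z')\overline{f'(z)}\,\big(U_0[v(z,\cdot)](z')\big)^2\,\mathrm dz\,\mathrm dz'=\mathfrak a(f,f').$$

Lemma 2.1 now bounds $\mathfrak a$. Replacing $k_2$ by the kernel of $[V\Pi,\overline{f'},V\Pi]$ turns the left-hand side into $L_{00}f:W\overline{f'}$. The two forms differ by

$$[V(1-\Pi),\overline{f'},V]+[V\Pi,\overline{f'},V(1-\Pi)],$$

which has Hilbert–Schmidt norm at most $C\eta\|f'\|_*$ by Lemmas 2.1 and 2.3. □

## 3. Inversion from one batch of electrodes

Let $\mathcal K$ be the Hilbert space of complex $H^s$ functions supported in $\overline{D_0}$. Fix a tensor-product Daubechies scaling function of regularity greater than $s$. Let $\pi_k$ be the $L^2$ projection onto the span of its translates at scale $2^{-k}$, and let $\mathcal H_k$ be spanned by those translates which are supported in $D_1$. Fix $k_0\ge1$ so that $\pi_k\mathcal K\subset\mathcal H_k$ for $k\ge k_0$.

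We use the standard inverse and direct estimates [6, Chapter 3]

$$\|f\|_{H^1}\le C2^k\|f\|\quad(f\in\mathcal H_k),\qquad\|(1-\pi_k)h\|\le C2^{-kt}\|h\|_{H^t}\quad(t=\tfrac12,\ s).$$

By interpolation and duality, respectively, they imply

$$\|f\|^2\le C2^k\|f\|_{-1/2}^2\quad(f\in\mathcal H_k),\tag{3.1}$$

$$\|(1-\pi_k)h\|_*\le C(2^{-k/2}+\kappa^{-1/2})2^{-ks}\|h\|_{H^s}\quad(h\in\mathcal K).\tag{3.2}$$

Let $K$ be the largest integer with $2^K\le c_1\kappa$, where $c_1\le1$ is a small constant. Henceforth $k_0\le k\le K$. Restricting the last integral in (2.5) to $|\xi|\le\kappa$ and using (3.1), we get

$$\mathfrak a(f,f)\ge c\big(\|f\|_{-1/2}^2-\kappa^{-1}\|f\|^2\big)\ge c'\|f\|_*^2\quad(f\in\mathcal H_k).$$

We may therefore define linear maps $\Gamma_k\colon\mathcal H\to\mathcal H_k$ and $B_k\colon\mathbb C^{J\times J}\to\mathcal H_k$ by

$$\mathfrak a(\Gamma_kf,f')=\mathfrak a(f,f'),\qquad\mathfrak a(B_km,f')=m:W\overline{f'}\qquad(f'\in\mathcal H_k).$$

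Coercivity and Lemma 2.4 give

$$\|\Gamma_k\|+\|B_k\|\le C,\qquad\|B_kL_{00}-\Gamma_k\|\le C\eta.\tag{3.3}$$

If $m$ is supported in a single row or column, Lemma 2.4(ii) and (3.1) give the stronger bound

$$\|B_km\|_*\le C\mu^{-1}2^{k/2}|m|.\tag{3.4}$$

We also have

$$\|1-\Gamma_k\|_{\mathcal K\to\mathcal H}\le C2^{-k(s+1/2)},\qquad\|1-\Gamma_k\|_{{\rm HS}(\mathcal K,\mathcal H)}\le C2^{-k(s+1/2-d/2)}.\tag{3.5}$$

Indeed, $1-\Gamma_k=(1-\Gamma_k)(1-\pi_k)$ on $\mathcal K$, so the first bound follows from (3.2). For the second, write $1-\pi_k=\sum_{j\ge k}(\pi_{j+1}-\pi_j)$. On $\mathcal K$, the $j$th term has rank at most $C2^{jd}$ and norm at most $C2^{-k/2}2^{-js}$. Since $s>d/2$, summing the Hilbert–Schmidt norms gives the bound.

Now suppose $\kappa^{d/2}\le P\le J$, and set

$$n_k=\lfloor2^{(k-K)/2}P/8\rfloor,\qquad\rho=\eta^{1-d}\kappa^{d/2}/P.$$

For large $\kappa$ we have $n_k\ge1$. Since $J\le C\eta^{1-d}\mu^2$,

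$$\frac J{n_k}\,\mu^{-1}2^{k/2}\le C\rho.\tag{3.6}$$

Choose subsets $S_k,S_k'\subset\{1,\dots,J\}$ of size $n_k$ uniformly at random, all independently. They are the sources and receivers of the $k$th batch. Put

$$\widehat B_km=(J/n_k)^2B_k\big(\mathbb 1_{S_k\times S_k'}\,m\big),$$

where the product with the indicator is taken entrywise.

**Lemma 3.1.** *For every fixed matrix $m$,*

$$\mathbb E\|(\widehat B_k-B_k)m\|_*^2\le C\rho^2|m|^2.$$

*Moreover, $\|\widehat B_k\|_{\rm HS}\le CJ\rho$ for every choice of the batch.*

*Proof.* Write $n=n_k$ and $\zeta_a=(J/n)\mathbb 1_{a\in S_k}-1$, and define $\zeta_b'$ similarly. The vector $\zeta$ is centered, and its covariance matrix has eigenvalues $0$ and $\frac Jn\frac{J-n}{J-1}$. Hence, for vectors $y_a$ in a Hilbert space,

$$\mathbb E\Big\|\sum_a\zeta_ay_a\Big\|^2\le\frac Jn\sum_a\|y_a\|^2.$$

Let $e_{ab}$ be the matrix units and put $y_{ab}=m_{ab}B_ke_{ab}$. Then

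$$(\widehat B_k-B_k)m=\sum_{a,b}(\zeta_a+\zeta_b'+\zeta_a\zeta_b')y_{ab}.$$

The three resulting sums are orthogonal in mean square. By independence, the expected squared norm is at most

$$\frac Jn\sum_a\Big\|\sum_by_{ab}\Big\|_*^2+\frac Jn\sum_b\Big\|\sum_ay_{ab}\Big\|_*^2+\frac{J^2}{n^2}\sum_{a,b}\|y_{ab}\|_*^2.$$

Estimate (3.4) applies to every norm here, and (3.6) proves the first assertion. For the second, $\widehat B_k$ vanishes on all but $n^2$ matrix units. Thus $\|\widehat B_k\|_{\rm HS}\le Cn(J/n)^2\mu^{-1}2^{k/2}\le CJ\rho$. □

Let $E(q)$ denote the data matrix of the whole grid, and define

$$\Theta_k=-\mathbf i\kappa\mu^{-1}\widehat B_k,\qquad R_k^{q_1q_2}=\Gamma_k-\widehat B_kL^{q_1q_2}.$$

For $q_1,q_2\in\mathcal Q$ and $h=q_1-q_2$, formula (2.1) gives the exact identity

$$h=\Theta_k\big(E(q_1)-E(q_2)\big)+(1-\Gamma_k)h+R_k^{q_1q_2}h.\tag{3.7}$$

**Proposition 3.2.** *Let $\tau=2^{-s-2}$. One can fix $\eta$, and then $C_0$ and $\kappa_0$, so that the following holds for $\kappa\ge\kappa_0$ and $C_0\kappa^{d/2}\le P\le J$. There are operators $R_{k\gamma}$ on $\mathcal H$, depending on the $k$th batch but not on the potentials, and deterministic coefficients $c_\gamma=c_\gamma(q_1,q_2)$, such that*

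$$R_k^{q_1q_2}=\sum_\gamma c_\gamma R_{k\gamma},\qquad\sum_\gamma|c_\gamma|^2\le4,\qquad\sum_\gamma\mathbb E\|R_{k\gamma}f\|_*^2\le\frac{\tau^2}4\|f\|_*^2\tag{3.8}$$

*for all $f\in\mathcal H$. In addition,*

$$\|\Theta_k\|_{\rm HS}\le C\kappa^{d+1/2}/P.\tag{3.9}$$

*Proof.* For $\gamma=(\alpha,\beta)$, let $c_\gamma=c_\alpha(q_1)c_\beta(q_2)$. Put $R_{k,00}=\Gamma_k-\widehat B_kL_{00}$, and $R_{k\gamma}=-\widehat B_kL_{\alpha\beta}$ otherwise. Lemma 2.2 gives the expansion and the bound on its coefficients. By (3.3) and Lemmas 2.4(i) and 3.1,

$$\sum_\gamma\mathbb E\|R_{k\gamma}f\|_*^2\le C\big(\eta^2+\rho^2+(1+\rho^2)\kappa^{-1}\big)\|f\|_*^2.$$

We first choose $\eta$ small. We then choose $C_0\ge1$ large, so that $\rho\le\eta^{1-d}/C_0$ is small, and finally we choose $\kappa_0$ large. This proves (3.8). With $\eta$ fixed, $\kappa\mu^{-1}J\rho\le C\kappa^{d+1/2}/P$, which proves (3.9). □

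## 4. Stability and reconstruction

The batches together contain at most

$$2\sum_kn_k\le\frac P{4(1-2^{-1/2})}<P$$

cells. Complete their union to a set $\mathcal I$ of $P$ cells by adding unused cells uniformly at random. The law of $\mathcal I$ is invariant under permutations of the cells, so it is uniform. Each $\Theta_k$ reads only entries recorded by $\mathcal I$.

*Proof of Theorem 1.1.* Put $\Gamma_{k_0-1}=0$ and $\Theta_{k_0-1}=0$. The embedding $\mathcal K\subset L^2(D_1)$ is Hilbert–Schmidt, so (3.5) remains valid at this index. Abbreviate $R_k=R_k^{q_1q_2}$. Substituting (3.7) into its own last term, for $k=K,K-1,\dots,k_0$, gives

$$h=\sum_{k=k_0-1}^KR_K\cdots R_{k+1}\Big(\Theta_k\big(E(q_1)-E(q_2)\big)+(1-\Gamma_k)h\Big),\tag{4.1}$$

where an empty product is the identity.

Let $T$ be a Hilbert–Schmidt operator with values in $\mathcal H$ which depends only on the batches of index at most $k$. By (3.8) and the Cauchy–Schwarz inequality,

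$$\sup_{q_1,q_2}\|R_K\cdots R_{k+1}T\|_{\rm HS}^2\le4^{K-k}\sum_{\gamma_{k+1},\dots,\gamma_K}\|R_{K\gamma_K}\cdots R_{k+1,\gamma_{k+1}}T\|_{\rm HS}^2.$$

The right-hand side does not involve the potentials. We expand the Hilbert–Schmidt norms in an orthonormal basis and average over the independent batches, starting with the $K$th. The last inequality in (3.8) then yields

$$\mathbb E\sup_{q_1,q_2}\|R_K\cdots R_{k+1}T\|_{\rm HS}^2\le\tau^{2(K-k)}\,\mathbb E\|T\|_{\rm HS}^2.\tag{4.2}$$

Apply (4.2) to $T=\Theta_k$ and to $T=(1-\Gamma_k)|_{\mathcal K}$. The Hilbert–Schmidt norm dominates the operator norm, so (4.1) gives

$$\|h\|_*\le Z_1|E_{\mathcal I}(q_1)-E_{\mathcal I}(q_2)|+Z_2\|h\|_{H^s},$$

where $Z_1,Z_2$ depend only on the batches. By Minkowski's inequality, (3.9) and (3.5),

$$(\mathbb EZ_1^2)^{1/2}\le\frac{C\kappa^{d+1/2}}P,\qquad(\mathbb EZ_2^2)^{1/2}\le C\sum_{k\le K}\tau^{K-k}2^{-k(s+1/2-d/2)}\le C\kappa^{-(s+1/2-d/2)}.$$

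Since $\|h\|\le\kappa^{1/2}\|h\|_*$, we obtain (1.4) with a factor $Z$ depending on the batches and satisfying $\mathbb EZ^2\le C$. The other terms in (1.4) depend on the batches only through $\mathcal I$. We may therefore replace $Z$ by $\mathbb E(Z\mid\mathcal I)$. □

*Proof of Theorem 1.4.* The set $\mathcal Q$ is closed and convex in $\mathcal H$, so its nearest-point map $\operatorname{pr}$ is $1$-Lipschitz. Starting from $q_{k_0-1}=0$, define

$$q_k=\operatorname{pr}\Big(q_{k-1}+\Theta_k\big(Y-E(q_{k-1})\big)\Big),\qquad k_0\le k\le K.$$

Only observed entries of $Y$ occur here. For the analysis, we generate $\Xi$ for all pairs of grid cells, independently of the batches.

Let $h_k=q-q_k$. By (3.7),

$$\|h_k\|_*\le\|R_k^{q\,q_{k-1}}h_{k-1}\|_*+\|(1-\Gamma_k)h_{k-1}\|_*+\varepsilon\|\Theta_k\Xi\|_*.$$

The iterate $q_{k-1}$ is a function of $\Xi$ and the earlier batches, so it is independent of $(S_k,S_k')$. Hence (3.8) applies conditionally to the first term. For the second we use (3.5) and $\|h_{k-1}\|_{H^s}\le2M$. For the third we use $\mathbb E\|\Theta_k\Xi\|_*^2=2\,\mathbb E\|\Theta_k\|_{\rm HS}^2$.

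With $e_k=(\mathbb E\|h_k\|_*^2)^{1/2}$, Minkowski's inequality gives

$$e_k\le\tau e_{k-1}+C2^{-k(s+1/2)}+C\varepsilon\kappa^{d+1/2}/P.$$

Since $e_{k_0-1}\le C$ and $\tau2^{s+1/2}<1$, it follows that

$$(\mathbb E\|q_K-q\|^2)^{1/2}\le\kappa^{1/2}e_K\le C\big(\kappa^{-s}+\varepsilon\kappa^{d+1}/P\big).$$

The conditional law of the batches given $(\mathcal I,Y)$ depends only on $\mathcal I$. Thus $\widehat q=\mathbb E(q_K\mid\mathcal I,Y)$ is an estimator, and it satisfies the same bound by Jensen's inequality. □

## 5. Lower bounds

In this section the electrodes are arbitrary. Given $N\ge1$, divide a fixed cube in $D_0$ into $n=\lceil N\rceil^d$ equal cubes $Q_i$. Fix a nonzero real function $\phi=\partial_1\phi^0$ with $\phi^0\in C_c^\infty((0,1)^d)$. Let $\phi_i$ be the copy of $\phi$ transported to $Q_i$ by translation and dilation, multiplied by $c_2N^{-s}$. Put $q_t=\sum_it_i\phi_i$ for $t\in\mathbb R^n$.

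Scaling and interpolation between integer orders give $\|q_t\|_{H^s}^2\le Cc_2^2|t|^2/n$. We fix $c_2$ so small that

$$q_t\in\mathcal Q\quad\text{whenever }|t|^2\le n.$$

The functions $\phi_i$ have disjoint supports, and $\|\phi_i\|^2\asymp N^{-2s-d}$.

*Proof of Theorem 1.2(a).* We use the antipodal argument from the theory of nonlinear widths [8]. Take $N=(2P^2+1)^{1/d}$. By (2.1), $t\mapsto E_{\mathcal I}(q_t)$ is a continuous map from the sphere $|t|^2=n$ into $\mathbb R^{2P^2}$. Since $n>2P^2$, the Borsuk–Ulam theorem gives a point $t$ with $E_{\mathcal I}(q_t)=E_{\mathcal I}(q_{-t})$. For this point, $\|q_t-q_{-t}\|\ge cN^{-s}$. □

*Proof of Theorem 1.5.* Let $t$ be uniform on $\{-1,1\}^n$. This prior does not depend on the design, so it suffices to bound the Bayes risk from below for each fixed design. Condition (1.6) is preserved when $P$ decreases, so we may assume that there are exactly $P$ electrodes.

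With the operators of Lemma 2.2, define

$$\Omega=\sum_\alpha\sum_{a\le P}\big(|U_\alpha\psi_a|^2+\kappa^{-2}|\nabla U_\alpha\psi_a|^2\big).$$

Then $\int_D\Omega\le CP$. For each $q\in\mathcal Q$, the Cauchy–Schwarz inequality gives

$$\sum_{a\le P}\big(|U^q\psi_a|^2+\kappa^{-2}|\nabla U^q\psi_a|^2\big)\le2\Omega\quad\text{a.e.}\tag{5.1}$$

There is a set $\mathcal G$ of at least $n/2$ indices, depending only on the design, such that $\int_{Q_i}\Omega\le CP/n$ for $i\in\mathcal G$.

Suppose that $t$ and $t'$ differ only at an index $i\in\mathcal G$. In (2.1), write $\phi_i$ as the derivative of a function of size $O(N^{-s-1})$ supported in $Q_i$, and integrate by parts. By (5.1),

$$|E_{\mathcal I}(q_t)-E_{\mathcal I}(q_{t'})|\le CN^{-s-1}\int_{Q_i}\Omega\le CPN^{-s-d-1}.$$

This bound is independent of $\kappa$.

Condition on the coordinates of $t$ outside $\mathcal G$. By the Efron–Stein inequality, the total variance of $E_{\mathcal I}(q_t)$ is at most $CP^2N^{-2s-d-2}$. The observation has $2P^2$ real coordinates. The Gaussian channel bound for mutual information [7, Chapter 9] and (1.6) therefore give

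$$I(t_{\mathcal G};Y)\le P^2\log\big(1+C\varepsilon^{-2}N^{-2s-d-2}\big)\le Cc_0N^d\le\tfrac12|\mathcal G|\log2,$$

provided that $c_0$ is small.

Given an estimator $\widehat q$, let $\widehat t_i\in\{-1,1\}$ be the sign of $\Re\int\widehat q\,\phi_i$, with ties broken arbitrarily. Let $\bar p$ be the average over $i\in\mathcal G$ of the probability that $\widehat t_i\ne t_i$. Independence of the $t_i$, Fano's inequality and concavity of the binary entropy $H$ imply

$$I(t_{\mathcal G};Y)\ge\sum_{i\in\mathcal G}I(t_i;Y)\ge|\mathcal G|\big(\log2-H(\bar p)\big).$$

Hence $H(\bar p)\ge\frac12\log2$, so $\bar p\ge1/10$. Each wrong sign contributes at least $\|\phi_i\|^2$ to the squared error. Thus $\mathbb E\|\widehat q-q_t\|^2\ge cnN^{-2s-d}\ge cN^{-2s}$. □

*Proof of Corollary 1.6.* Let $N_*=(P/\varepsilon)^{1/(s+d+1)}$. The first range of $\varepsilon$ is equivalent to $N_*^{d/2}\le P\le N_*^{d-1}$. For the upper bound, apply Theorem 1.4 with $\kappa=C_0^{-2/d}N_*$ and $\min(P,J)$ cells. This number is comparable to $P$, and it is at least $C_0\kappa^{d/2}$ when $P$ is large. For the lower bound, the inequality $\log(1+x)\le x$ shows that (1.6) holds with $N=CN_*$.

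For smaller $\varepsilon$, take $\kappa=(P/C_0)^{2/d}$ in Theorem 1.4 and $N^d=CP^2\log(1/\varepsilon)$ in Theorem 1.5. □

## A. The sharp remainder in dimension three

Here $d=3$. We first construct a small set of directions whose pairwise sums are dense near the origin.

**Lemma A.1.** *For each integer $m\ge2$ there is a set $\Sigma\subset\mathbb S^2$ with at most $Cm^3$ points such that*

(i) *every ball of radius $m^{-2}$ contains at most $C$ points of $\Sigma$;*

(ii) *every $\xi\in\mathbb R^3$ with $|\xi|\le1/4$ is within $Cm^{-2}$ of $\Sigma+\Sigma$.*

*Proof.* Let $\mathcal T=\{j/m:|j|\le m/2\}\cup\{j/m^2:|j|\le m\}$, where $j\in\mathbb Z$. For each $i\in\{1,2,3\}$ and $t\in\mathcal T$, include in $\Sigma$ a set of $m^2$ equally spaced points on the circle $\{\theta_i=t\}$. The cardinality bound and (i) follow.

For (ii), we may assume that $\xi=(\xi',\xi_3)$ with $|\xi_3|\le|\xi'|$. Rounding towards zero twice gives $t,t'\in\mathcal T$ with $|t|,|t'|\le|\xi_3|$ and $|t+t'-\xi_3|\le m^{-2}$. The radii $r,r'$ of the corresponding circles satisfy

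$$|r-r'|\le\xi_3^2\le|\xi'|\le r+r'.$$

Hence $\xi'$ is the sum of two planar vectors of lengths $r$ and $r'$. Moving to the nearest selected points on the two circles proves (ii). □

*Proof of Theorem 1.2(b).* Let $h=q_1-q_2$, and let $\ell$ be as in Lemma 2.2. If $|\xi_n-\ell n|\le\delta\le1$ for $n$ in a subset of $\mathbb Z^3$, then Taylor expansion and Parseval's identity give

$$\Big(\sum_n|\widehat h(\xi_n)-\widehat h(\ell n)|^2\Big)^{1/2}\le C\sum_{\beta\ne0}\frac{\delta^{|\beta|}}{\beta!}\|x^\beta h\|\le C\delta\|h\|.$$

Fix a sufficiently small $\delta<\ell/2$. Apply Lemma A.1 with $m=\lceil C_1\kappa^{1/2}\rceil$ and $C_1$ large, and write $p=|\Sigma|\le C\kappa^{3/2}$. Each lattice point with $|\ell n|\le\kappa/4$ is then within $\delta$ of some $\kappa(\theta+\omega)$ with $\theta,\omega\in\Sigma$, and different lattice points use different pairs. Absorbing the error above, we obtain

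$$\|h\|\le C\Big(\sum_{\theta,\omega\in\Sigma}|\widehat h(\kappa(\theta+\omega))|^2\Big)^{1/2}+C\kappa^{-s}\|h\|_{H^s}.\tag{A.1}$$

Define $T^qy=\sum_\theta y_\theta U^qg_\theta$ for $y\in\ell^2(\Sigma)$. The set $\kappa\Sigma$ has boundedly many points in each unit ball. By (2.4) and Bessel's inequality for exponentials with separated frequencies, $\|T^0\|_{\to L^2(D)}\le C$. Also $\|T^0\|_{\to L^\infty}\le p^{1/2}$. The Born series and (2.3) now give

$$\|T^q-T^0\|_{\to X}\le C\kappa^{-1},\qquad\|T^q\|_{\to L^\infty(D_1)}\le C\kappa^{3/4}.$$

By (2.2), replacing $\widehat h(\kappa(\theta+\omega))$ with $\int h\,U^{q_1}g_\theta\,U^{q_2}g_\omega$ changes the matrix in (A.1) by at most $C\kappa^{-1/4}\|h\|$ in Frobenius norm. For large $\kappa$, therefore,

$$\|h\|\le C\,\Big|\Big(\int h\,U^{q_1}g_\theta\,U^{q_2}g_\omega\Big)_{\theta,\omega}\Big|+C\kappa^{-s}\|h\|_{H^s}.\tag{A.2}$$

It remains to produce these inputs with electrodes. Write $g_\theta=\sum_{r=0}^3\mathbf i^rg_{\theta r}$ with $0\le g_{\theta r}\le2$, so that $\sum_{\theta,r}g_{\theta r}/(8p)\le1$. Partition $\partial D$ into small pieces. In each piece $A$, choose disjoint subsets of measures $\int_Ag_{\theta r}/(8p)$, one for each label $(\theta,r)$. Let $I_{\theta r}$ be the union of the subsets with that label. After discarding null sets, we have a system $\mathcal I$ of at most $4p$ electrodes.

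Keep $\kappa$ fixed and let the mesh of the partition tend to zero. Then

$$\widetilde g_\theta:=8p\sum_r\mathbf i^r\mathbb 1_{I_{\theta r}}\rightharpoonup g_\theta\quad\text{weakly in }L^2(\partial D).$$

By interior regularity, $U_0\colon L^2(\partial D)\to L^\infty(D_1)$ is compact. Together with (2.3), this shows that $U^q\widetilde g_\theta\to U^qg_\theta$ in $L^\infty(D_1)$, uniformly in $q\in\mathcal Q$. Replacing $g_\theta$ by $\widetilde g_\theta$ in (A.2) thus causes an error $o(1)\|h\|$, which is absorbed once the partition is fine enough.

Finally, the functions $\widetilde g_\theta$ lie in the span of the electrode indicators, have disjoint supports, and satisfy $\|\widetilde g_\theta\|^2\le Cp$. By (2.1), the resulting matrix in (A.2) has norm at most $C\kappa p\,|E_{\mathcal I}(q_1)-E_{\mathcal I}(q_2)|$. Since $\kappa p\le C\kappa^{5/2}$, the proof is complete. □
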